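\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oC}{\overline{C}}
\newcommand{\avg}{\overline{\mathrm{rad}}^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Average-Radius Multiple Packing:\\Random Coding Is Optimal up to $O(1/L)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $N>0$ and an integer $L\ge2$. A subset of $\R^n$ is an average-radius multiple packing if any $L$ of its points have mean squared distance more than $nN$ from their centroid. For fixed $L$ and $n\to\infty$, we show that the largest rate of such a packing is
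\[
\frac12\ln\frac1{2\pi eN}-\frac{\ln L}{2L}+O\Big(\frac1L\Big),
\]
with an absolute implied constant. Thus the random coding bound of Blinovsky and of Zhang and Vatedka is optimal up to $O(1/L)$. The same holds for average-radius packings under a power constraint, uniformly below the Plotkin point. As consequences, we determine the optimal average-radius list size near capacity to second order, and Rankin's constants of fixed rank in high dimension up to an absolute factor. The proof builds a violating list greedily. Its main ingredient shows that the center of several dense sets can be moved towards a batch of codewords with almost no loss of density. The corresponding question for ordinary multiple packings remains open.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Multiple packing asks how densely equal balls can be placed in $\R^n$ when bounded overlap is allowed. A set $\cC\subset\R^n$ is an \emph{$(N,L-1)$-multiple packing} if no ball of radius $\sqrt{nN}$ contains $L$ of its points. It is an \emph{average-radius} $(N,L-1)$-multiple packing if, more strongly, any $L$ of its points have mean squared distance more than $nN$ from their centroid. The \emph{rate} of $\cC$ is
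\begin{equation}
R(\cC):=\limsup_{K\to\infty}\frac1n\ln\frac{|\cC\cap[-K,K]^n|}{(2K)^n}. \label{eq:rate}
\end{equation}
Let $C_{L-1}(N)$ and $\oC_{L-1}(N)$ be the largest rates under the two notions, for fixed $L$ and $n\to\infty$. In coding terms, these are the capacities for decoding to a list of size $L-1$ against adversarial noise of power $N$. The case $L=2$ is sphere packing.

Zhang and Vatedka \cite{ZV-ic}, completing an argument of Blinovsky \cite{Bli05}, proved by random coding that
\begin{equation}
\oC_{L-1}(N)\ge R_{L-1}(N):=\frac12\ln\frac{L-1}{2\pi eNL}-\frac{\ln L}{2(L-1)}. \label{eq:lb}
\end{equation}
In the other direction there is the Elias--Bassalygo-type bound \cite{BF63,Bli05,ZV-misc}
\begin{equation}
\oC_{L-1}(N)\le C_{L-1}(N)\le\frac12\ln\frac{L-1}{2\pi eNL}. \label{eq:eb}
\end{equation}
Both bounds tend to $C_{\mathrm{LD}}(N):=\frac12\ln\frac1{2\pi eN}$ as $L\to\infty$, but at different speeds. The cost of a finite list is about $\frac{\ln L}{2L}$ in \eqref{eq:lb} and about $\frac1{2L}$ in \eqref{eq:eb}. This leaves open how much of the term $\frac{\ln L}{2(L-1)}$ a better construction could recover.

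We show that under the average-radius notion, the one studied in \cite{ZV-ic}, no construction recovers more than $O(1/L)$ of it.

\section{Related works}
\label{sec:related}

For $L=2$, the bound \eqref{eq:lb} is Minkowski's. The upper bound of Kabatiansky and Levenshtein \cite{KL78} has recently been improved (see \cite{Barg26,Zub26}), but the exponent remains unknown. Our results say nothing new for small $L$.

For $L>2$, the argument behind \eqref{eq:eb} goes back to Blachman and Few \cite{BF63}, and a complete proof is in \cite{ZV-misc}. Blinovsky and Litsyn \cite{BL11} improved its spherical version at low rates, with the improvement verified numerically. We know of no published upper bound that improves the order $1/L$ of the gap in \eqref{eq:eb}. The limit $C_{\mathrm{LD}}(N)$ was identified in \cite{ZV-ld}, where lists of size $O(\frac1\eps\ln\frac1\eps)$ were shown to suffice at rate $C_{\mathrm{LD}}(N)-\eps$.

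In Hamming space, random codes at gap $\eps$ to capacity have average-radius list size $O(1/\eps)$. Guruswami and Narayanan \cite{GN14} proved the lower bound $\Omega(1/\sqrt\eps)$ for binary codes by moving the center of a ball towards one codeword. Zhang and Shangguan \cite{ZS27} obtained the optimal order $\Omega(1/\eps)$ by combining this idea with high moments of inner products, and asked for the leading coefficient. Both ideas also appear below. In Euclidean space one such move gains only a constant, and the difficulty is to perform a long sequence of moves at no loss.

\section{Our results}
\label{sec:results}

\begin{theorem}[Unbounded packings]
\label{thm:main}
There is an absolute constant $C$ such that for all $N>0$ and $L\ge2$,
\[
R_{L-1}(N)\le\oC_{L-1}(N)\le R_{L-1}(N)+\frac CL .
\]
In particular, $\oC_{L-1}(N)=C_{\mathrm{LD}}(N)-\frac{\ln L}{2L}+O(\frac1L)$.
\end{theorem}

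The proof is local, so it also applies to packings inside the ball of radius $\sqrt{nP}$. Their rate is $\frac1n\ln|\cC|$, and we write $\oC_{L-1}(P,N)$ for the average-radius capacity. It vanishes beyond the \emph{Plotkin point} $N=\frac{L-1}LP$. Below that point, \cite[Eq.~(5)]{ZV-misc} shows that it is at least
\[
R_{L-1}(P,N):=\frac12\ln\frac{(L-1)P}{LN}+\frac1{2(L-1)}\ln\frac P{L(P-N)}.
\]

\begin{theorem}[Bounded packings]
\label{thm:bdd}
There is an absolute constant $C$ such that for all $L\ge2$ and $0<N<\frac{L-1}LP$,
\[
R_{L-1}(P,N)\le\oC_{L-1}(P,N)\le R_{L-1}(P,N)+\frac CL .
\]
\end{theorem}

In both theorems only the upper bound is new. We have not tried to optimize $C$, and the value given by the proof is large.

\section{Consequences for large $L$}
\label{sec:large}

\begin{corollary}
\label{cor:list}
As $\eps\to0$, the smallest $L$ with $\oC_{L-1}(N)\ge C_{\mathrm{LD}}(N)-\eps$ is
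\[
\frac{\ln(1/\eps)+\ln\ln(1/\eps)+O(1)}{2\eps}.
\]
\end{corollary}

Indeed, \eqref{eq:eb} forces $L\ge\frac1{2\eps}$, and by Theorem~\ref{thm:main} the condition reads $2\eps L\ge\ln L+O(1)$.

The second consequence uses the full precision $O(1/L)$. Rankin's constant $\gamma_{n,k}$ is the least number such that every lattice of covolume $1$ in $\R^n$ contains $k$ independent vectors with Gram determinant at most $\gamma_{n,k}$. For fixed $k$, Thunder's lower bound \cite{Thu98} gives $\gamma_{n,k}\ge(1-o(1))(\frac n{2\pi e})^k$. The classical upper bound $\gamma_{n,k}\le\gamma_{n,1}^k$, combined with the known bounds on $\gamma_{n,1}$, exceeds this by a factor exponential in $k$.

\begin{corollary}
\label{cor:rankin}
There is an absolute constant $C$ such that for every fixed $k\ge1$ and all sufficiently large $n$, we have $\gamma_{n,k}\le C(\frac n{2\pi e})^k$.
\end{corollary}

\section{Our techniques}
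\label{sec:techniques}

This section is informal. Scale the code so that a ball of squared radius $s$ contains $s^{n/2}$ codewords on average. Suppose for a moment that every point of space had many codewords at distance about $1$. We could then grow a list by always adding a codeword close to the current centroid. The $j$-th point would add $1-1/j$ to the sum of squared distances from the centroid. The total would be $L-\ln L+O(1)$, which matches \eqref{eq:lb}.

An arbitrary code may have holes exactly at these centroids. Averaging does not exclude this, since the centroids are exponentially atypical. We therefore carry a \emph{main set} of codewords along with the center, and replace it by a cap whenever the center moves. New list points must be closer to the center than the points of the main set are. They are taken from \emph{side sets}, which branch off the main set and shrink slightly faster.

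The central step, Theorem~\ref{thm:steer}, finds a batch of points in one set such that all the other sets have a full-size cap in the direction of its sum. The required accuracy is high, because a loss of density is eventually paid by about $L$ points. If the caps of our sets exceed their expected size by a relative amount $\kappa$ in the exponent, then the loss must be much smaller than $\kappa$. We achieve this in three stages.
\begin{enumerate}
\item A sum of codewords, observed in Gaussian noise, is close to Gaussian in relative entropy, with an error proportional to $\kappa$. We make the error much smaller by perturbing the sum and adding independent copies. The perturbation is a proximal step in the sense of Jordan, Kinderlehrer and Otto \cite{JKO98}. The analysis projects the score function, as in Johnson and Barron \cite{JB04} (see \cite{Mai26} for a dimension-free version). Optimality of the proximal step replaces the Poincar\'e inequality used in those works.
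\item We encode the cap sizes of a set by a polynomial on the sphere and bound its harmonic components by positivity, in the tradition of Welch \cite{Wel74} and of \cite{KL78}.
\item A leading-coefficient argument converts the entropy bound into pointwise bounds on these components. Chebyshev's extremal inequality then produces the cap.
\end{enumerate}

\section{Organization of the paper}

Sections~\ref{sec:notation} and~\ref{sec:prelim} fix conventions and recall standard tools. Section~\ref{sec:def} contains the definitions and the elementary geometry. Section~\ref{sec:steer} proves the central step. Section~\ref{sec:ub} builds the list and deduces the results above. Section~\ref{sec:open} lists open questions.

\section{Notation}
\label{sec:notation}

\noindent\textbf{Asymptotics.} Sets, vectors and random variables are sequences indexed by $n$. The list size $L$ and parameters such as $\eps,\lambda,\kappa,t$ are fixed while $n\to\infty$. Constants in $O(\cdot)$ are absolute. We write $O_n(1)$ for a quantity bounded in $n$, whose bound may depend on the fixed parameters.

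In Sections~\ref{sec:def} and~\ref{sec:ub} we pass to subsequences freely and identify each bounded scalar, such as a radius or an inner product, with its limit. For example, bounded vectors are called orthogonal if their inner product tends to $0$. Only finitely many such passages occur.

\noindent\textbf{Probability.} $G$ is a standard Gaussian vector in $\R^n$, independent of everything else, and $D(\cdot\|\cdot)$ is relative entropy. For $0<\rho<1$ we put $\sigma:=\sqrt{1-\rho^2}$ and
\[
D_\rho(X):=D(\rho X+\sigma G\,\|\,G).
\]
This is nondecreasing in $\rho$ by data processing. If $Y$ has density $p$ with respect to the law of $G$, its \emph{score} is $a:=\nabla\ln p$.

\noindent\textbf{Geometry.} $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms. The uniform probability measure on the unit sphere is $\omega$, and $\|\cdot\|_\omega$ is the norm of $L^2(\omega)$. In an expectation $\E_\omega$, the variable $\tau$ is one coordinate of an $\omega$-distributed point. Its density is $\Theta(\sqrt n)(1-\tau^2)^{(n-3)/2}$.

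\section{Preliminaries}
\label{sec:prelim}

The following facts are standard; see \cite{PW25,Joh04} for the first and \cite{AH12} for the second.

\begin{fact}[Entropy and scores]
\label{fact:info}
Let $X$ have finite second moment, and let $Y=\rho X+\sigma G$ have score $a$.
\begin{enumerate}
\item[(a)] (Donsker--Varadhan) $\E_\pi\psi\le D(\pi\|\nu)+\ln\E_\nu e^\psi$ for probability measures $\pi,\nu$ and $\psi\ge0$.
\item[(b)] If $D(\pi\|\nu)<\infty$, then $D((1-s)\nu+s\pi\|\nu)=o(s)$ as $s\downarrow0$.
\item[(c)] (Tweedie) $a(Y)=\E[\rho X-\frac{\rho^2}\sigma G\mid Y]=\frac\rho{\sigma^2}(\E[X\mid Y]-\rho Y)$.
\item[(d)] (Logarithmic Sobolev inequality) $D_\rho(X)\le\frac12\E\|a(Y)\|^2$.
\item[(e)] (Stam, Blachman) If $Y_1,\dots,Y_K$ are independent copies of $Y$ and $\bar Y=K^{-1/2}\sum_jY_j$, then the score of $\bar Y$ is $\E[K^{-1/2}\sum_ja(Y_j)\mid\bar Y]$.
\end{enumerate}
\end{fact}

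\begin{fact}[Spherical harmonics]
\label{fact:harm}
Let $Z_d$ be the reproducing kernel of the spherical harmonics of degree $d$ in $L^2(\omega)$.
\begin{enumerate}
\item[(a)] (Funk--Hecke, Rodrigues) For a univariate polynomial $F$,
\[
F(\ip u{u'})=\sum_{d\ge0}\frac{\E_\omega[F^{(d)}(\tau)(1-\tau^2)^d]}{\prod_{i=0}^{d-1}(n-1+2i)}\,Z_d(u,u').
\]
\item[(b)] (Poisson) If a polynomial $\Psi$ on the sphere has harmonic components $\Psi_d$, then for $\|w\|=1$ and $0\le\zeta<1$,
\[
\sum_d\zeta^d\Psi_d(w)=\int\frac{1-\zeta^2}{\|u-\zeta w\|^n}\Psi(u)\,d\omega(u).
\]
\end{enumerate}
\end{fact}

\begin{fact}[Chebyshev]
\label{fact:cheb}
If $h$ is a real polynomial of degree at most $p$ and $I\subset(0,1]$ is a closed interval, then $|h(0)|\le(4/|I|)^p\max_I|h|$.
\end{fact}

\section{Basic definitions and facts}
\label{sec:def}

An \emph{$L$-list} is a set $\cL$ of $L$ points. Its \emph{average squared radius} is
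\[
\avg(\cL):=\min_{y}\frac1L\sum_{x\in\cL}\|x-y\|^2,
\]
and the minimum is attained at the centroid. Thus $\oC_{L-1}(N)$ is the $\limsup$, as $n\to\infty$, of the supremum of \eqref{eq:rate} over sets whose $L$-lists all have $\avg>nN$.

\subsection{Level, sparsity and caps}

\begin{definition}
For a finite set $\cA\subset\R^n$, let $c(\cA)$ and $r(\cA)$ be the center and the \emph{squared} radius of its smallest enclosing ball. Its \emph{level} and \emph{sparsity} are
\[
\delta(\cA):=\frac2n\ln|\cA|,\qquad\phi(\cA):=\ln r(\cA)-\delta(\cA).
\]
The \emph{direction} $\hat x$ of $x\in\cA$ is the unit vector along $x-c(\cA)$, chosen arbitrarily if $x=c(\cA)$. For $\|v\|\le\frac12$, the \emph{cap} $\cA[v]$ is $\{x\in\cA:\ip{\hat x}v\ge\|v\|^2\}$.
\end{definition}

\begin{lemma}
\label{lem:geo}
Write $c=c(\cA)$ and $r=r(\cA)$.
\begin{enumerate}
\item[(a)] The point $c$ lies in the convex hull of $\cA$. If $\cA$ lies in the ball with center $y$ and squared radius $s$, then $\|c-y\|^2\le s-r$.
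\item[(b)] $\cA[v]$ lies in the ball with center $c+\sqrt r\,v$ and squared radius $r(1-\|v\|^2)$.
\item[(c)] For $0<\delta'\le\delta(\cA)<\infty$, some $\cA'\subset\cA$ has $\delta(\cA')=\delta'$ and $\phi(\cA')\le\phi(\cA)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The center is a convex combination $\sum\alpha_xx$ of points of $\cA$ on the boundary sphere. Hence $s\ge\sum\alpha_x\|x-y\|^2=r+\|c-y\|^2$.

(b) Let $x=c+\sqrt r\,b\hat x\in\cA[v]$ with $0\le b\le1$. Then $\|b\hat x-v\|^2\le b^2+(1-2b)\|v\|^2$. The right side is convex in $b$ and is at most $1-\|v\|^2$ at both endpoints.

(c) For fixed $0<\tau\le\frac12$ and $u\sim\omega$, we have $\E|\cA[\tau u]|=|\cA|(1-\tau^2)^{n/2}e^{o(n)}$. Keep this many points of a cap of at least average size. This changes $\delta$ by $\ln(1-\tau^2)$ and, by (b), does not increase $\phi$. Repeat finitely many times.
\end{proof}

\subsection{Regular sets}

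\begin{definition}
A finitely supported random unit vector $U$ is \emph{$(\kappa,\Delta)$-regular} if for all unit vectors $u$ and all $\tau\in[0,1]$,
\[
\Pr[\ip Uu\ge\tau]\le2\max\big\{(1-\tau^2)^{(1-\kappa)n/2},\,e^{-\Delta n}\big\}.
\]
\end{definition}

We always have $0<\kappa\le\frac1{10}$ and $\Delta>0$. Integrating the tail gives, for large $n$,
\begin{equation}
n\,\E UU^\top\preceq9I,\qquad\text{and hence}\qquad\sqrt n\,\|\E U\|\le3. \label{eq:cov}
\end{equation}

Regularity is obtained by the usual density increment.

\begin{definition}
A \emph{$(\kappa,f)$-core} of $\cA$ is a subset that minimizes $(1-\kappa)\ln r-\delta$, for each $n$, among subsets of level at least $f$.
\end{definition}

\begin{lemma}[Trimming]
\label{lem:trim}
Let $0<f\le\frac1{10}$, and let $\cB$ be a $(\kappa,f)$-core with $\delta(\cB)>2f$, center $c$ and squared radius $r\in[1,2]$. Let $V\ni c$ be a subspace of bounded dimension. Then some $\cB'\subset\cB\setminus V$ with $|\cB'|\ge|\cB|/2$ has the following properties, where directions refer to $c$.
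\begin{enumerate}
\item[(a)] The direction of a uniform point of $\cB'$ is $(\kappa,f/2)$-regular.
\item[(b)] Every $x\in\cB'$ has $\|x-c\|^2=r$ and $\hat x\perp V$.
\item[(c)] For nonempty $\cF\subset\cB'$ we have $c(\cF)-c\perp V$, and for bounded $y\in V$,
\[
\|y-c(\cF)\|^2+r(\cF)\le\|y-c\|^2+r.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A subset $\cF\subset\cB$ either has level below $f$ or competes in the minimization. Hence
\[
|\cF|/|\cB|\le\max\{(r(\cF)/r)^{(1-\kappa)n/2},e^{-fn/2}\}.
\]
By Lemma~\ref{lem:geo}(b), the directions of $\cB$ satisfy the regularity bound without the factor $2$ for $\tau\le\frac12$. They also satisfy it for larger $\tau$, because the second term of the maximum dominates at $\tau=\frac12$.

Delete the points with $\|x-c\|^2\le(1-n^{-1/3})r$, and those with $|\ip{\hat x}e|\ge n^{-1/3}$ for some $e$ in a fixed orthonormal basis of $V$. This removes an $o(1)$ fraction and gives (a) and (b). Part (c) follows from (b) and Lemma~\ref{lem:geo}(a).
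\end{proof}

\begin{lemma}[One move]
\label{lem:move}
Let $\cB$ have center $c$ and squared radius $r\le2$. Let $\cB^\circ\subset\cB[v]$ satisfy
\[
\delta(\cB^\circ)\ge\delta(\cB)+\ln(1-\|v\|^2)-\xi>f.
\]
Let $\cB^+$ be a $(\kappa,f)$-core of $\cB^\circ$, and put $g:=r(1-\|v\|^2)-r(\cB^+)$. Then
\[
\|c(\cB^+)-c-\sqrt r\,v\|^2\le g,\qquad\phi(\cB^+)\le\phi(\cB)+\xi-\kappa g/2.
\]
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:geo}(a,b). With $s=r(1-\|v\|^2)$, minimality gives
\[
\phi(\cB^+)-\kappa\ln r(\cB^+)\le(1-\kappa)\ln s-\delta(\cB^\circ)\le\phi(\cB)+\xi-\kappa\ln s.
\]
Finally, $\ln(s/r(\cB^+))\ge g/s\ge g/2$.
\end{proof}

\section{Steering several sets with one batch of points}
\label{sec:steer}

\begin{theorem}
\label{thm:steer}
Let $\eps>0$ be smaller than a suitable absolute constant, and let $0<\lambda,\kappa\le\eps^{100}$. Put $M:=\lceil\lambda^{-1/2}\rceil$ and $t:=M\lambda^2$. Fix $J$ and $\mu_1,\dots,\mu_J\in[1,2]$, and let $U_0,U_1,\dots,U_J$ be $(\kappa,\eps\lambda)$-regular.

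For large $n$ there are $u_1,\dots,u_M$ in the support of $U_0$, with pairwise inner products $o(1)$, and vectors $v_1,\dots,v_J$ such that for every $j$,
\[
\Big\|v_j-\mu_j\lambda\sum_{i=1}^Mu_i\Big\|=O(\eps\sqrt t),\qquad
\Pr\big[\ip{U_j}{v_j}\ge\|v_j\|^2\big]\ge(1-\|v_j\|^2)^{n/2}e^{-\eps\kappa tn}.
\]
\end{theorem}

The hypothesis allows such caps to be too large by a factor $e^{\Theta(\kappa tn)}$. The conclusion finds caps that are too small by at most $e^{\eps\kappa tn}$.

\subsection{Sums of regular vectors}

\begin{lemma}
\label{lem:sum}
Let $X_1,\dots,X_m$ be independent copies of $\sqrt n\,U$, where $U$ is $(\kappa,\Delta)$-regular, and let $S=m^{-1/2}\sum_iX_i$. If $\rho^2\le\min\{\frac1{10},\frac{m\Delta}2\}$, then $D_\rho(S)\le\kappa\rho^4n$ for large $n$.
\end{lemma}

\begin{proof}
Let $Y=\rho S+\sigma G$ and $I_i=I(X_i;Y,X_{<i})$. By \eqref{eq:cov}, $\E\|S\|^2=n+O_n(1)$. The chain rule and the Gaussian capacity bound give
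\begin{equation}
\sum_iI_i=I(X_1,\dots,X_m;Y)\le\frac n2\ln\frac1{\sigma^2}+o(n). \label{eq:cap}
\end{equation}

Fix $i$ and put $b_i:=\frac1n\E\|X_i-\E[X_i\mid Y,X_{<i}]\|^2$. Let $u=u(Y,X_{<i})$ be a unit vector along this conditional mean, and let $\tau=\ip{X_i}u/\sqrt n$. Then $\E\tau^2\ge1-b_i$. Define
\[
\psi:=\min\{-\tfrac{1-\kappa}2\ln(1-\tau^2),\,\Delta\}.
\]
Consider any law under which $X_i$ keeps its distribution and is independent of $(Y,X_{<i})$. Regularity gives $\Pr[\psi\ge y]\le4e^{-ny}$ for $y\le\Delta$ under such a law. We use this twice.

First, $\E e^{n\psi}\le1+4n\Delta$ under the product of the marginals. By Fact~\ref{fact:info}(a), $n\E\psi\le I_i+o(n)$ under the true law.

Second, take the law in which the term $\rho X_i/\sqrt m$ is deleted from $Y$. The true law has a density with respect to it, whose second moment is $\exp(\frac{\rho^2n}{m\sigma^2})\le e^{0.6\Delta n}$. By Cauchy--Schwarz, the event $\psi=\Delta$ has true probability $o(1)$.

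Jensen's inequality applied to $\tau^2\mathbf 1\{\psi<\Delta\}$ now gives $\E\psi\ge-\frac{1-\kappa}2\ln(b_i+o(1))$. With \eqref{eq:cap}, this yields
\[
\prod_ib_i\ge\sigma^{2/(1-\kappa)}-o(1).
\]

Let $B$ be the $m\times m$ Gram matrix of the random vectors $X_i-\E[X_i\mid Y]$, under the inner product $\frac1n\E\ip\cdot\cdot$. Gram--Schmidt shows that $\det B\ge\prod_ib_i$. Conditioning reduces variance, so $B\preceq I$, and $\det B$ is at most the least eigenvalue of $B$. Testing $B$ on the constant unit vector gives
\[
\tfrac1n\E\|S-\E[S\mid Y]\|^2\ge\sigma^{2/(1-\kappa)}-o(1).
\]
Also $\frac1n\E\|S-\rho Y\|^2=\sigma^2+o(1)$. By Fact~\ref{fact:info}(c,d) and Pythagoras,
\[
D_\rho(S)\le\frac{\rho^2n}{2\sigma^4}\big(\sigma^2-\sigma^{2/(1-\kappa)}+o(1)\big)\le\frac{\kappa\rho^4n}{2(1-\kappa)\sigma^4}+o(n)\le\kappa\rho^4n.\qedhere
\]
\end{proof}

\subsection{An entropic central limit theorem after perturbation}

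\begin{lemma}
\label{lem:clt}
Let $S$ be finitely supported, with $\Sigma:=\E SS^\top$ satisfying $\|\Sigma\|_F\le10\sqrt n$, and with $D_\rho(S)\le\kappa\rho^4n$. For every $\theta>0$ there is a random vector $X$, coupled with $S$, such that
\[
\E\|X-S\|^2\le2\kappa n/\theta,\qquad\|\E(X-S)\|\le\|\E S\|.
\]
Moreover, for every $K$, independent copies $X_1,\dots,X_K$ of $X$ satisfy
\[
D_\rho\Big(K^{-1/2}\sum_jX_j\Big)\le\Big(\frac{2\theta}K+4\theta^2+K\theta\kappa\rho^2\Big)\rho^4n.
\]
\end{lemma}

\begin{proof}
Put $\beta=\theta\rho^4$. Choose the joint law of $(S,X)$, with the law of $S$ fixed, to minimize
\[
D_\rho(X)+\tfrac\beta2\E\|w\|^2,\qquad w:=X-S.
\]
A minimizer exists by tightness and lower semicontinuity. Comparison with $X=S$ gives the bound on $\E\|w\|^2$.

\emph{Optimality conditions.} Let $Y=\rho X+\sigma G$ have density $p$ with respect to the law of $G$, and score $a$. The Lebesgue density of $Y$ is bounded above, and Jensen's inequality bounds it below by a Gaussian. Hence $|\ln p|$ grows at most quadratically. As $\ln p$ becomes convex on adding a quadratic, $a$ grows at most linearly. Therefore $\Phi(x):=\E\ln p(\rho x+\sigma G)$ is smooth, with
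\[
\nabla\Phi(X)=\rho\,\E[a(Y)\mid X],\qquad\nabla^2\Phi(X)=\frac{\rho^2}\sigma\E[a(Y)G^\top\mid X].
\]
Mix the minimizer, with weight $s$, with a coupling in which $X$ is an arbitrary function of $S$. By Fact~\ref{fact:info}(b), the new value of $D_\rho$ is the new expectation of $\Phi$ plus $o(s)$. It follows that $X$ almost surely minimizes $x\mapsto\Phi(x)+\frac\beta2\|x-S\|^2$. Thus
\begin{equation}
\nabla\Phi(X)=-\beta w,\qquad\nabla^2\Phi(X)\succeq-\beta I. \label{eq:opt}
\end{equation}
By Fact~\ref{fact:info}(c), $\E a(Y)=\rho\E X$. So $-\beta\E w=\rho^2(\E S+\E w)$, which gives $\|\E w\|\le\|\E S\|$.

Let $H=\E\nabla^2\Phi(X)$. For every vector $u$, Fact~\ref{fact:info}(c) and \eqref{eq:opt} give
\[
\E\ip u{a(Y)}^2+u^\top Hu=\E\big[\ip u{\nabla\Phi(X)}\ip uX\big]=-\beta\,\E\big[\ip uw\ip u{S+w}\big]\le\tfrac\beta4u^\top\Sigma u.
\]
In particular $-\beta I\preceq H\preceq\frac\beta4\Sigma$. Summing the last display over an orthonormal basis, and comparing eigenvalues, we get
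\begin{equation}
\E\|a(Y)\|^2\le4\beta n,\qquad\|H\|_F^2\le8\beta^2n. \label{eq:H}
\end{equation}

\emph{Summation.} Expand $y\mapsto a(\rho x+\sigma y)$ in Hermite polynomials as $\sum_da_x^{(d)}(y)$, where $d$ is the degree. Then
\[
a_x^{(0)}=\nabla\Phi(x)/\rho,\qquad a_x^{(1)}(y)=\sigma\rho^{-2}\nabla^2\Phi(x)\,y.
\]
Let $Y_j=\rho X_j+\sigma G_j$ be independent copies of $Y$, and let $\bar Y,\bar G$ be the normalized sums. Conditioning on $(X_1,\dots,X_K,\bar G)$ turns $a(Y_j)$ into $\sum_dK^{-d/2}a_{X_j}^{(d)}(\bar G)$. These variables determine $\bar Y$. By Fact~\ref{fact:info}(e) and orthogonality, the score $\bar a$ of $\bar Y$ satisfies
\[
\E\|\bar a(\bar Y)\|^2\le\sum_{d\ge0}K^{-d-1}\,\E\Big\|\sum_ja_{X_j}^{(d)}(\bar G)\Big\|^2.
\]
Put $A_d=\E\|a_X^{(d)}(G)\|^2$, so that $\sum_dA_d\le4\beta n$. For $d\ne1$, the $d$-th term is at most $K^{1-d}A_d$. For $d=1$, independence bounds it by $A_1/K+\|H\|_F^2/\rho^4$. Also $A_0=\beta^2\E\|w\|^2/\rho^2\le2\beta\kappa\rho^2n$. Hence, by \eqref{eq:H},
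\[
\E\|\bar a(\bar Y)\|^2\le4\beta n/K+8\beta^2n/\rho^4+2K\beta\kappa\rho^2n.
\]
Fact~\ref{fact:info}(d) completes the proof.
\end{proof}

\subsection{From entropy to values of polynomials}

\begin{lemma}
\label{lem:lead}
Let $W$ be a random vector, and let $\cH$ be a finite family of nonzero homogeneous polynomials of degree at most $n/2$. There is a function $\Xi\ge0$ with $\E\,\Xi(W)\le D_\rho(W)+\ln(1+|\cH|)$ and the following property. If $\|w\|^2\ge n/2$ and $T\in\cH$ has degree $d$, then
\[
T(w/\|w\|)^2\le e^{\Xi(w)}(240/\rho^2)^d\,\|T\|_\omega^2.
\]
\end{lemma}

\begin{proof}
Scale each $T$ so that $\E T(G)^2=1$, and let $\Theta=1+\sum_{T\in\cH}T^2$. Define
\[
\Xi(w):=\frac1\rho\int_0^\rho\E\ln\Theta\Big(\frac{\alpha w+G}{\sqrt{1+\alpha^2}}\Big)\,d\alpha.
\]
The bound on its mean follows from Fact~\ref{fact:info}(a) and the monotonicity of $D_\rho$.

We may assume $T(w)\ne0$. For each value of $G$, the polynomial $\alpha\mapsto T(\alpha w+G)$ has degree $d$ and leading coefficient $T(w)$. Every complex $z$ satisfies $\frac1\rho\int_0^\rho\ln|\alpha-z|\,d\alpha\ge\ln\frac\rho{2e}$. Factoring the polynomial therefore gives
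\[
\Xi(w)\ge\ln T(w)^2+2d\ln\frac\rho{2e}-d\ln2.
\]
It remains to use $1=\E\|G\|^{2d}\,\|T\|_\omega^2\le(2n)^d\|T\|_\omega^2$, together with $\|w\|^{2d}\ge(n/2)^d$ and $32e^2<240$.
\end{proof}

\subsection{A polynomial that detects caps}

For $t>0$ put $q=2\lceil tn\rceil$ and $F_t(\tau)=(1+\tau/\sqrt t)^q$. Given a random unit vector $U$, define on the unit sphere
\[
\Psi(u):=\frac{\E F_t(\ip Uu)}{\E_\omega F_t(\tau)}.
\]
This polynomial is nonnegative, and its constant harmonic component is $\Psi_0=1$.

\begin{lemma}
\label{lem:kernel}
Let $t$ and $\kappa$ be smaller than a suitable absolute constant. Let $U$ be $(\kappa,\Delta)$-regular, with $t\ln(4/t)\le\Delta$. For large $n$ the following hold.
\begin{enumerate}
\item[(a)] $\Psi\le e^{2\kappa tn}$ on the sphere.
\item[(b)] If $\Psi(u)\ge e^{-\xi n}$ with $0\le\xi\le\kappa t$, then some $\tau=\sqrt t\,(1+O(\sqrt{t+\kappa}))$ satisfies
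\[
\Pr[\ip Uu\ge\tau]\ge(1-\tau^2)^{n/2}e^{-\xi n-o(n)}.
\]
\item[(c)] If $\sqrt{2\kappa}\le\eps\le1$, then $\|\Psi_d\|_\omega^2\le4e^{2\eps^2\kappa tn}(72\sqrt t/\eps)^d$ for all $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\tau=s\sqrt t$ throughout, and set
\[
\Gamma_\kappa(s):=2\ln|1+s|+\frac{1-\kappa}{2t}\ln(1-ts^2),\qquad\Gamma^*:=\max\Gamma_0\ge2\ln2-\tfrac12-t.
\]
Laplace's method gives $\E_\omega F_t=e^{tn\Gamma^*+o(n)}$.

The function $2\ln|1+s|-s^2/2$ has second derivative at most $-1$ on each side of $-1$, with local maxima at $1$ and $-2$. Hence it is at most $2\ln2-\frac12-\frac17(s-1)^2$. Using $\ln(1-ts^2)\le-ts^2$, we obtain
\begin{equation}
\Gamma_\kappa(s)\ge\Gamma^*-2\kappa\quad\Longrightarrow\quad s=1+O(\sqrt{t+\kappa}). \label{eq:loc}
\end{equation}
For such $s$ we have $\Gamma_\kappa(s)\le\Gamma_0(s)+\kappa$. So $\max\Gamma_\kappa\le\Gamma^*+\kappa$.

\emph{Parts (a) and (b).} Let $\Pi(\tau)$ be $\Pr[\ip Uu\ge\tau]$ for $\tau\ge0$, and $\Pr[\ip Uu\le\tau]$ for $\tau<0$. Then
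\[
\E F_t(\ip Uu)\le1+\int_{-1}^1|F_t'|\,\Pi\le e^{o(n)}\max\Big\{1,\ \sup_\tau|1+s|^{2tn}\Pi(\tau)\Big\}.
\]
Since $(2/\sqrt t)^{2tn}e^{-\Delta n}\le1$, regularity gives $|1+s|^{2tn}\Pi(\tau)\le2\max\{1,e^{tn\Gamma_\kappa(s)}\}$. This proves (a).

Under the hypothesis of (b), some $\tau$ has $|1+s|^{2tn}\Pi(\tau)\ge e^{tn\Gamma^*-\xi n-o(n)}$. Its location follows from \eqref{eq:loc}. The bound on $\Pi(\tau)$ follows from $\Gamma_0(s)\le\Gamma^*$.

\emph{Part (c).} By Fact~\ref{fact:harm}(a), $\Psi_d=c_d(t)\,\E Z_d(U,\cdot)$ for $d\le q$, where
\[
c_d(t)=\frac{q(q-1)\cdots(q-d+1)}{t^{d/2}\prod_{i<d}(n-1+2i)}\cdot\frac{\E_\omega[(1+s)^{q-d}(1-\tau^2)^d]}{\E_\omega(1+s)^q}.
\]
Pair $s\ge0$ with $-s$ in the second factor. The sum $(1+s)^k+(1-s)^k$ is nonnegative and nondecreasing in the integer $k\ge0$. So the second factor lies in $[0,1]$.

For $0\le s\le2$ the same sum is at least $\frac12(1+s)^k$, and $(1-\tau^2)/(1+s)\ge\frac14$. By \eqref{eq:loc}, this range carries all but an $o(1)$ fraction of $\E_\omega(1+s)^q$. So the second factor is at least $4^{-d-1}$. Consequently
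\[
0\le c_d(t)\le(3\sqrt t)^d\quad(d\le q),\qquad c_d(t)\ge\tfrac14(\sqrt t/8)^d\quad(d\le tn).
\]

Let $U'$ be an independent copy of $U$, and put $y_d:=\E Z_d(U,U')=\|\E Z_d(U,\cdot)\|_\omega^2\ge0$. Part (a) gives
\[
\sum_dc_d(t)y_d=\E\Psi(U')\le e^{2\kappa tn}.
\]
The same holds with $t':=\eps^2t$ in place of $t$. Now $\|\Psi_d\|_\omega^2=c_d(t)^2y_d$. For $d\le t'n$, the claim follows from $y_d\le e^{2\kappa t'n}/c_d(t')$. For $d>t'n\ge2\kappa tn$, we have $c_d(t)^2y_d\le c_d(t)e^{2\kappa tn}\le(3e\sqrt t)^d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:steer}}

Set
\[
\Delta=\eps\lambda,\quad K=\lceil\eps^{-17}\rceil,\quad m=\lfloor M/K\rfloor,\quad\rho^2=\eps^{-6}\sqrt t,\quad\theta=\kappa/\eps^2.
\]
We have $M\ge\eps^{-50}$ and $t\le2\lambda^{3/2}$. Hence $\rho^2\le\frac1{10}$, $4t\ln(1/t)\le\Delta$, and
\[
\rho^2/m\le3\eps^{-23}\lambda/\sqrt M\le\Delta/2.
\]

\emph{Choice of the batch.} Apply Lemma~\ref{lem:sum} to $U_0$. By \eqref{eq:cov}, the resulting $S$ has $\|\E S\|=O_n(1)$ and $\|\E SS^\top\|_F\le9\sqrt n+9m\le10\sqrt n$. Apply Lemma~\ref{lem:clt}, and let $W$ be the normalized sum of $K$ copies of $X$. Then
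\[
D_\rho(W)\le\eps^{14}\kappa\rho^4n=\eps^2\kappa tn.
\]
The vector $W$ is coupled with $mK$ independent copies of $U_0$. Add fewer than $K$ further copies to obtain $u_1,\dots,u_M$. The bounds on $X-S$ in Lemma~\ref{lem:clt} give
\[
\E\Big\|W-\sqrt{n/M}\sum_iu_i\Big\|^2=O(\eps^2n+nK/M)+O_n(1)=O(\eps^2n).
\]

For each $j$, form $\Psi$ from $U_j$ with parameter $\mu_j^2t$. Apply Lemma~\ref{lem:lead} to the $O(Jn)$ nonzero harmonic components of these polynomials, each viewed as a homogeneous polynomial. By \eqref{eq:cov}, the inner products $\ip{u_i}{u_{i'}}$ with $i\ne i'$ tend to $0$ in probability. By Markov's inequality, there is an outcome in which they are $o(1)$ and
\[
\Xi(W)\le5\eps^2\kappa tn,\qquad\Big\|\frac W{\sqrt n}-\frac1{\sqrt M}\sum_iu_i\Big\|=O(\eps).
\]
Fix this outcome and put $w=W/\|W\|$. Note that $\|W\|^2\ge n/2$.

\emph{Choice of the caps.} Fix $j$, and let $p=\lceil7\eps^2\kappa tn\rceil$. Lemmas~\ref{lem:lead} and~\ref{lem:kernel}(c) give $\Psi_d(w)^2\le4e^{13\eps^2\kappa tn}(O(\eps^5))^d$. Hence
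\[
|\Psi_d(w)|\le e^p(\eps^2/11)^d.
\]
Let $h(\zeta)=\sum_d\zeta^d\Psi_d(w)$, so that $h(0)=1$. On $[0,1]$, the terms with $d>p$ contribute at most $\frac12(\eps^2/4)^p$ in absolute value. Apply Fact~\ref{fact:cheb} to the remaining terms. This gives $\zeta\in[1-2\eps^2,1-\eps^2]$ with
\[
|h(\zeta)|\ge\tfrac12(\eps^2/4)^p\ge2e^{-\eps\kappa tn/2}.
\]

By Fact~\ref{fact:harm}(b), $h(\zeta)$ is the mean of $\Psi(u)\ge0$ under the Poisson kernel. Under that kernel, $\tau=\ip uw$ has density at most
\[
O(\sqrt n)\,\frac{(1-\tau^2)^{(n-3)/2}}{(1-\tau^2+(\tau-\zeta)^2)^{n/2}}.
\]
Thus the event $\tau<1-3\eps^2$ has probability at most $e^{-\eps^4n/3}$. By Lemma~\ref{lem:kernel}(a), it contributes at most $e^{-\kappa tn}$ to $h(\zeta)$. So some unit vector $u$ has $\|u-w\|=O(\eps)$ and $\Psi(u)\ge e^{-\eps\kappa tn/2}$.

Lemma~\ref{lem:kernel}(b) now supplies $\tau_j=\mu_j\sqrt t\,(1+O(\eps))$. The vector $v_j=\tau_ju$ has both required properties, because $\sqrt{t/M}=\lambda$. \qed

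\section{Upper bounds for average-radius packings}
\label{sec:ub}

All our results follow from one local statement. Recall the convention of Section~\ref{sec:notation} on subsequences and limits.

\begin{theorem}
\label{thm:local}
There is an absolute constant $C$ with the following property. Let $L\ge2$, and let $\cA$ satisfy $0<\delta(\cA)<\infty$ and $r(\cA)<\infty$. Then $\cA$ contains an $L$-list $\cL$ with
\[
\ln\avg(\cL)\le\phi(\cA)-\frac{\ln(L\min\{\delta(\cA),1\})-C}L.
\]
If the distances between points of $\cA$ are bounded away from $0$, then $\cL$ can be taken affinely independent.
\end{theorem}

Let $Q$ be a large absolute constant. The constants in $O(\cdot)$ below do not depend on $Q$. Write $\delta=\delta(\cA)$. By Lemma~\ref{lem:geo}(c), we may assume $\delta\le\frac1{2Q}$, at the cost of adding $\ln(2Q)$ to $C$ at the end.

If $L\delta\le2Q$, use Lemma~\ref{lem:geo}(c) to pass to level $\min\{\delta,1/L\}$, and take any $L$ points. They have $\ln\avg\le\phi(\cA)+1/L$, which suffices. The case $r(\cA)=0$ is also trivial.

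So let $L\delta>2Q$. By induction on $\lceil\log_2(L\delta)\rceil$, assume the theorem for all levels at most $\delta/2$. Translate and scale so that $c(\cA)=0$ and $\phi(\cA)=0$.

\subsection{The construction}

Let $\lambda_0:=r(\cA)-1\in[\delta,2\delta]$. For $\frac Q{2L}\le\lambda\le\lambda_0$ define the tolerance
\[
\eta(\lambda):=\big(\ln\min\{Q\lambda_0/\lambda,\ L\lambda\}\big)^{-2}.
\]
For large $Q$ it is uniformly small, and it has the following properties.
\begin{enumerate}
\item[(P1)] Both $\lambda$ and $1/(L\lambda)$ are at most $\eta(\lambda)^{1000}$.
\item[(P2)] $\ln\eta$ is a $1$-Lipschitz function of $\ln\lambda$. If $\eta(\lambda)\lambda\le\lambda'\le\lambda$, then $\frac12\le\eta(\lambda')/\eta(\lambda)\le2$.
\item[(P3)] $\int\eta(\lambda)\,d\lambda/\lambda=O(1/\ln Q)$.
\end{enumerate}

We maintain a partial list $\cT$, initially empty, a \emph{main set} $\cB_*$, initially $\cA$, and \emph{side sets} $\cB_1,\cB_2,\dots$. Before step $i$, write $r(\cB_*)=1+\lambda_i$ and put
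\[
\eta_i=\eta(\lambda_i),\quad\eps_i=\eta_i^5,\quad\kappa_i=\frac1{\eta_i^4L\lambda_i},\quad f_i=\eta_i^2\lambda_i,\quad M_i=\lceil\lambda_i^{-1/2}\rceil,\quad t_i=M_i\lambda_i^2.
\]

Step $0$ replaces $\cB_*$ by a $(\kappa_0,f_0)$-core of itself. This is a move as in Lemma~\ref{lem:move}, with $v=0$ and $\xi=0$.

Just before step $i\ge1$, create $\cB_i$ as a copy of $\cB_*$. A side set $\cB_b$ with $b\le i$ is \emph{live} if $\lambda_i\ge\eta_b\lambda_b$, and is discarded otherwise. The main set is always live. The \emph{speed} $\mu$ is $1$ for $\cB_*$ and $\sqrt{1+\eta_b}$ for $\cB_b$. The live side set of smallest index is the \emph{source}. Step $i$ consists of three operations.
\begin{enumerate}
\item Let $V_i$ be the span of $\cT$ and of all past and present centers of the main and side sets. Trim each live set $\cB$ to $\cB'$, by Lemma~\ref{lem:trim} with $V=V_i$.
\item Apply Theorem~\ref{thm:steer} with parameters $(\eps,\lambda,\kappa)=(\eps_i,\lambda_i,\kappa_{i-1})$. Here $U_0$ is the direction of a uniform point of the trimmed source. The other $U_j$ come in the same way from all the live sets, and the $\mu_j$ are their speeds. Add the $M_i$ chosen source points to $\cT$, and let $z_i$ be the sum of their directions.
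\item Replace each live $\cB$ by a $(\kappa_i,f_i)$-core $\cB^+$ of $\cB'\cap\cB[v]$, where $v$ is the vector supplied for $\cB$.
\end{enumerate}

The process stops in one of two ways.
\begin{enumerate}
\item[(S1)] It stops before step $i$ if $\lambda_i<Q/L$.
\item[(S2)] It stops in step $i\ge0$ if some new set has $\phi(\cB^+)<-1/(\eta_iL)$. The points chosen in that step are then not kept.
\end{enumerate}

\subsection{Invariants}

\begin{lemma}
\label{lem:inv}
Let $i\ge1$, and suppose that steps $0,\dots,i-1$ were completed without stopping. Then $\lambda_i=\lambda_{i-1}(1-O(\eta_{i-1}^3))$, and the live sets before step $i$ satisfy the following.
\begin{enumerate}
\item[(a)] Each has $\phi\le1/L$, level at least $\eta_i\lambda_i/4$, and $1\le r\le1+\lambda_i+O(\eta_i\lambda_i)$.
\item[(b)] Any two of their centers are at squared distance $O(\eta_i\lambda_i)$.
\item[(c)] If $\cB_1$ is no longer live, then the source has $r=1+O(\eta_i\lambda_i)$.
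\end{enumerate}
Moreover, step $i$ is well defined.
\end{lemma}

\begin{proof}
We use induction on $i$. Follow a live set back in time, identifying it with the main set before its creation. Let $g_h\ge0$ be the quantity of Lemma~\ref{lem:move} for its move in step $h$. For $1\le h<i$ we have $\|z_h\|^2=M_h$ and $r=1+O(\lambda_h)$. So Theorem~\ref{thm:steer} and Lemma~\ref{lem:move} show that this move has the effect
\begin{align}
r^+&=r-\mu^2t_h(1+O(\eps_h))-g_h, \label{eq:r}\\
c^+&=c+\mu\lambda_hz_h+e_h,\qquad\|e_h\|\le\sqrt{g_h}+O(\eps_h\sqrt{t_h}), \label{eq:c}\\
\phi^+&\le\phi+O\Big(\frac{\eta_ht_h}{L\lambda_h}\Big)-\frac{\kappa_hg_h}2. \label{eq:phi}
\end{align}
The error term in \eqref{eq:phi} is $\xi=2\eps_h\kappa_{h-1}t_h$.

By \eqref{eq:r} for the main set, $\lambda_{h+1}\le\lambda_h-t_h/2$. With (P2) and (P3), this gives
\begin{equation}
\sum_{1\le h<i}\eta_ht_h/\lambda_h=O(1/\ln Q). \label{eq:sum}
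\end{equation}
For large $Q$, the error terms in \eqref{eq:phi} therefore sum to at most $1/L$. This proves $\phi\le1/L$.

Since (S2) did not occur in step $h$, we also have $\sum_{h'\le h}\kappa_{h'}g_{h'}\le4/(\eta_hL)$. By (P2), it follows that
\begin{equation}
\sum_{b\le h'\le h}g_{h'}=O(\eta_b^3\lambda_b)\qquad\text{whenever }b\le h<i\text{ and }\lambda_h\ge\eta_b\lambda_b. \label{eq:g}
\end{equation}
Taking $b=h=i-1$ for the main set gives the claim on $\lambda_i$.

Let $\cB_b$ be live. Then $\eta_b\lambda_b\le\lambda_i$, and $\eta_h$ is within a factor $2$ of $\eta_b$ for $b\le h\le i$. Also $\sum_{b\le h<i}t_h\le2\lambda_b$. Sum \eqref{eq:r} over $b\le h<i$, once for $\cB_b$ and once for $\cB_*$, and use \eqref{eq:g}. This gives
\begin{align}
r(\cB_b)-1&=\lambda_b-(1+\eta_b)(\lambda_b-\lambda_i)+O(\eta_b^3\lambda_b)\notag\\
&=(\lambda_i-\eta_b\lambda_b)+\eta_b\lambda_i+O(\eta_i^2\lambda_i). \label{eq:side}
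\end{align}
The bounds on $r$ in (a) follow. So does the bound on the level $\ln r-\phi$, by (P1).

By Lemma~\ref{lem:trim}(c), the displacements of centers in different steps are orthogonal, even for different sets. Hence \eqref{eq:c} and \eqref{eq:g} give
\[
\|c(\cB_b)-c(\cB_*)\|^2=O\Big(\eta_b^2\sum_{b\le h<i}t_h+\eta_b^3\lambda_b\Big)=O(\eta_i\lambda_i).
\]
This proves (b).

If the source is $\cB_b$ with $b\ge2$, then $\cB_{b-1}$ is not live. By (P2),
\[
\lambda_i<\eta_{b-1}\lambda_{b-1}=\eta_b\lambda_b(1+O(\eta_b^3)).
\]
Substituting in \eqref{eq:side} proves (c).

Finally, each live set is a $(\kappa_{i-1},f_{i-1})$-core of level more than $2f_{i-1}$, so Lemma~\ref{lem:trim} applies. We have $f_{i-1}/2\ge\eps_i\lambda_i$, and $\lambda_i,\kappa_{i-1}\le\eps_i^{100}$ by (P1). So Theorem~\ref{thm:steer} applies. The resulting caps have level at least $\eta_i\lambda_i/4-O(t_i)>f_i$, so their cores exist.
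\end{proof}

Each step $h\ge1$ lowers $\lambda$ by at least $t_h/2\ge L^{-2}$. Hence the process stops after a number of steps bounded in terms of $L$. The points added to $\cT$ are linearly independent, and in particular distinct: in each step their directions are orthogonal to one another and to $V_h$. Before step $i$,
\begin{equation}
|\cT|=\sum_{1\le h<i}\frac{t_h}{\lambda_h^2}\le2\sum_{1\le h<i}\Big(\frac1{\lambda_{h+1}}-\frac1{\lambda_h}\Big)\le\frac2{\lambda_i}\le\frac L4. \label{eq:size}
\end{equation}

\subsection{The gain of the partial list}

For a live set $\cB$ define
\[
E(\cB):=\sum_{x\in\cT}\big(\|x-c(\cB)\|^2+r(\cB)-2\big).
\]

\begin{lemma}
\label{lem:gain}
In the setting of Lemma~\ref{lem:inv}, every live set has $E(\cB)\le-\ln(\lambda_0/\lambda_i)+O(\ln Q)$.
\end{lemma}

\begin{proof}
Follow $\cB$ back in time as before, and consider its move $(c,r)\to(c^+,r^+)$ in step $h\ge1$. By Lemma~\ref{lem:trim}(c), the terms of points already in $\cT$ do not increase.

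Let $c_s$ and $r_s$ be the center and squared radius of the source. A new point has the form $x=c_s+\sqrt{r_s}\,\hat x$. The vector $c_s-c$ lies in $V_h$, so it is orthogonal to $\hat x$ and to $c^+-c$. Also $\|c^+-c\|^2+r^+\le r$ by Lemma~\ref{lem:geo}(a). Therefore
\[
\|x-c^+\|^2+r^+-2\le(r_s-1)+(r-1)+\|c_s-c\|^2-2\sqrt{r_s}\,\ip{\hat x}{c^+-c}.
\]
Sum this over the $M_h$ new points. By \eqref{eq:c},
\[
\ip{z_h}{c^+-c}\ge M_h\lambda_h(1-O(\eps_h))-\sqrt{M_hg_h},
\qquad
\sqrt{M_hg_h}\le\eta_hM_h\lambda_h+\frac{g_h}{\eta_h\lambda_h}.
\]
Using Lemma~\ref{lem:inv}(a,b) and $M_h\lambda_h=t_h/\lambda_h$, we find that step $h$ increases $E$ by at most
\begin{equation}
M_h(r_s-1)-\frac{t_h}{\lambda_h}+O\Big(\frac{\eta_ht_h}{\lambda_h}+\frac{g_h}{\eta_h\lambda_h}\Big). \label{eq:inc}
\end{equation}

The error terms sum to $O(1)$. For the first one, this is \eqref{eq:sum}. For the second, group the steps according to the dyadic interval containing $\lambda_h$. By \eqref{eq:g}, a group starting at step $b$ contributes $O(\eta_b^2)$. These contributions sum to $O(1)$ by (P2) and (P3).

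While $\cB_1$ is live, Lemma~\ref{lem:inv}(a) shows that \eqref{eq:inc} is at most an error term. Afterwards, Lemma~\ref{lem:inv}(c) shows that it is at most $-t_h/\lambda_h$ plus an error term. By \eqref{eq:r} for the main set, $t_h/\lambda_h$ equals $\ln(\lambda_h/\lambda_{h+1})$ up to errors of the same form. The first step at which $\cB_1$ is not live has $\lambda_h\ge\eta_1\lambda_1/2$. Telescoping gives
\[
E(\cB)\le-\ln(\eta_1\lambda_1/\lambda_i)+O(1),
\]
and this also holds if there is no such step before step $i$. Finally, $\eta_1\lambda_1\ge\lambda_0/(4\ln^2Q)$.
\end{proof}

\subsection{Completing the list and proof of Theorem~\ref{thm:local}}

Let the process stop at index $i$.

\emph{Case 1: (S2) occurs and $Q\lambda_0/\lambda_i\le L\lambda_i$.} This includes any stop in step $0$. Put $y=\ln(Q\lambda_0/\lambda_i)\ge\ln Q$, so that $\eta_i=y^{-2}$. The set that caused the stop has $\phi<-y^2/L$ and level at least $f_i$, where
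\[
\delta e^{-y}y^{-4}\le f_i\le\delta/2.
\]
Pass to level $f_i$ by Lemma~\ref{lem:geo}(c), and apply the induction hypothesis. We obtain a list with
\[
L\ln\avg(\cL)\le-y^2-\ln(L\delta)+y+4\ln y+C\le-\ln(L\delta)+C.
\]

\emph{Case 2: any other stop.} We choose a set $\cB$ that is live before step $i$, and a subset $\cF\subset\cB'$ of level $1/L$, using Lemma~\ref{lem:geo}(c).

Under (S1), let $\cB=\cB_*$, trimmed as in the first operation. Since $\phi(\cB')\le1/L$, we can take $r(\cF)\le e^{2/L}$. Here $\ln(L\lambda_i)\le\ln Q$.

Under (S2), let $\cB$ be the parent of the set $\cB^+$ that caused the stop, and choose $\cF$ inside $\cB^+$. This is possible since $f_i\ge1/L$. Then $L\ln r(\cF)\le1-\ln^2(L\lambda_i)$, and so $1-r(\cF)\ge2\ln(L\lambda_i)/L$.

In both cases \eqref{eq:size} gives
\[
(L-2|\cT|)(1-r(\cF))\ge\ln(L\lambda_i)-O(\ln Q).
\]
The set $\cF$ is disjoint from $\cT\subset V_i$. Complete $\cT$ to an $L$-list $\cL$ with points of $\cF$. By Lemmas~\ref{lem:trim}(c) and~\ref{lem:gain},
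\begin{align*}
L\,\avg(\cL)\le\sum_{x\in\cL}\|x-c(\cF)\|^2
&\le E(\cB)+|\cT|(2-r(\cF))+(L-|\cT|)\,r(\cF)\\
&=L+E(\cB)-(L-2|\cT|)(1-r(\cF))\\
&\le L-\ln(L\lambda_0)+O(\ln Q).
\end{align*}
Since $\lambda_0\ge\delta$ and $\ln x\le x-1$, this closes the induction when $C$ is a large multiple of $\ln Q$.

For the last assertion of the theorem, suppose that the points of $\cA$ are uniformly separated. An affine subspace of dimension less than $L$ then contains only boundedly many of them. The points of $\cT$ are independent, and all other list points were chosen freely from exponentially large sets. So each can be chosen outside the affine hull of its predecessors. \qed

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:bdd} and Corollary~\ref{cor:rankin}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R<\oC_{L-1}(N)$, and take average-radius packings of rate greater than $R$ in arbitrarily large dimensions. Define $s$ by $\ln(2\pi es)+2R=1$. A ball of radius $\sqrt{ns}$ has volume $(2\pi es)^{n/2}e^{o(n)}$. Averaging over its position in a large cube, we find such a ball with $e^{n/2-o(n)}$ codewords.

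Scaling these codewords by $n^{-1/2}$ gives a set $\cA$ with $\delta(\cA)=1$ and $\phi(\cA)\le-\ln(2\pi e)-2R$. All its $L$-lists have $\avg\ge N$. Theorem~\ref{thm:local} yields
\[
R\le\frac12\ln\frac1{2\pi eN}-\frac{\ln L-C}{2L}=R_{L-1}(N)+O(1/L).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bdd}]
Put $y=1-N/P\in(1/L,1)$. Then
\[
2R_{L-1}(P,N)=\ln\frac PN-\frac{\ln(Ly)}L+O(1/L).
\]
Let $0<R<\oC_{L-1}(P,N)$. A packing of rate $R$, scaled by $n^{-1/2}$, has $\delta=2R$ and $\phi\le\ln P-2R$. By Theorem~\ref{thm:local},
\[
2R\le\ln\frac PN-\frac{\ln(L\min\{2R,1\})-C}L.
\]
This suffices if $2R\ge y/2$. Otherwise $2R<y/2\le\ln\frac PN-\frac{\ln(Ly)}L$, because $\ln(P/N)\ge y$ and $\ln x\le x/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rankin}]
Take any sequence of lattices of covolume $1$, and scale them by $\sqrt{2\pi e/n}$. It suffices to find, along a subsequence, $k$ independent vectors whose Gram determinant is bounded by an absolute constant.

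Let $m_1\le\dots\le m_n$ be the successive minima of the scaled lattice. Minkowski's second theorem gives $m_1\cdots m_n\le3^n$ for large $n$. Hence
\[
m_1\cdots m_k\le m_1(3^n/m_1)^{(k-1)/(n-1)}.
\]
If $m_1\to0$, this tends to $0$, and Hadamard's inequality finishes the proof.

Otherwise we may assume that the lattice points are uniformly separated. As in the proof of Theorem~\ref{thm:main}, the lattice contains a set $\cA$ with $\delta(\cA)=1$ and $\phi(\cA)\le0$. Apply Theorem~\ref{thm:local} with $L=k+1$. It gives an affinely independent list $\cL=\{x_0,\dots,x_k\}$ with $\ln\avg(\cL)\le-(\ln L-C)/L$.

Let $\bar x$ be the centroid. The Gram determinant of the vectors $x_i-x_0$ is $L$ times the product of the $k$ nonzero eigenvalues of $\sum_i(x_i-\bar x)(x_i-\bar x)^\top$. By the inequality of arithmetic and geometric means, it is at most
\[
L\big(L\,\avg(\cL)/k\big)^k\le e^{C+2}.\qedhere
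\]
\end{proof}

\section{Open questions}
\label{sec:open}

\begin{enumerate}
\item Does Theorem~\ref{thm:main} hold for $C_{L-1}(N)$? Our argument controls only the sum of the squared distances, so it does not improve \eqref{eq:eb} for ordinary packings. Zhang and Vatedka \cite{ZV-ic} asked whether $C_{L-1}(N)=\oC_{L-1}(N)$. By Theorem~\ref{thm:main}, ordinary packings that beat \eqref{eq:lb} by more than $C/L$ would show that the answer is no.
\item The sequence $L\,(\oC_{L-1}(N)-R_{L-1}(N))$ is now known to be bounded. Does it tend to $0$?
\item Is the gap to capacity also $\frac{\ln L}{2L}+O_p(\frac1L)$ for average-radius packings of $\ell_p$ balls? Our proof of Theorem~\ref{thm:steer} relies on rotational symmetry.
\end{enumerate}

\end{document}
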